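# Estimating a density as well as its best histogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much $L_1$ risk is lost by not knowing the best histogram with convex cells for a density on $\mathbb R^d$. The loss is a constant factor for $d\le2$, at most a factor of order $\log n$ for $d=3$, and a factor of order $n^{(d-3)/(2d+2)}$ for $d\ge4$. For cells with boundedly many vertices, it is a constant factor in every dimension. Nothing is assumed about the density, or about the sizes, orientations and arrangement of the cells. For discrete non-increasing densities, we show that the greedy tree of Devroye and Reddad also loses only a constant factor, and is therefore minimax-optimal.

**Keywords:** density estimation, histogram, oracle inequality, minimax theory, convex packing, monotone density.

## 1. Introduction

A *histogram* takes a collection of disjoint cells and spreads the empirical mass of each cell evenly over it. For a given density and sample size, some choice of cells makes the expected $L_1$ error nearly as small as possible. We call the result the *ideal histogram*. Its cells may be tiny where the density is rough, and long and thin along its edges. It is not an estimate, since choosing the cells requires the density. We ask how closely an estimate can imitate it.

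Birgé [5, 6] gave an answer for monotone and unimodal densities on the line, where estimates of Grenander's type come within a constant factor of the ideal histogram. For arbitrary densities, Lugosi and Nobel [19] gave conditions for the consistency of data-based partitions, and Devroye and Lugosi [12] showed how to compete with the best regular grid. On the line, one can attain the error of the best $k$-piece approximation plus $\sqrt{k/n}$, up to a constant factor [1, 10]. Diakonikolas, Li and Schmidt [14] treat $k$ boxes in $\mathbb R^d$ with additional logarithmic factors.

For other losses, logarithms are known to be necessary. This is so for irregular histograms in Hellinger distance [7], and in the theory of ideal spatial adaptation of Donoho and Johnstone [15]. See [20, 22] for recent results on spatial adaptation with triangulations and greedy trees in regression.

Our starting point is the work of Devroye and Reddad [13] on discrete monotone and convex densities. They define a greedy tree from the data, analyze an idealized tree defined from the density, and pass from the idealized tree to an estimate by a Vapnik–Chervonenkis (VC) bound. This last step retains only the number of cells. But the stochastic error of a histogram with cell masses $p_i$ is at most $\sum_i\sqrt{p_i/n}$, which can be far smaller than $\sqrt{k/n}$. For example, if $f\propto\sum_j j^{-3}\mathbf 1_{(2j,2j+1)}$, the ideal histogram has risk $O(n^{-1/2})$. The best $k$-piece approximation error plus $\sqrt{k/n}$ is at least of order $n^{-2/5}$, whatever $k$ is. So even a bound in terms of $k$ with no logarithmic factor would not answer our question.

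Here we construct one estimate that matches the ideal histogram, and its piecewise-polynomial analogues, over all collections of disjoint simplices, for every density in every dimension. To our knowledge, no such inequality was available for arbitrary densities. Because it charges each cell according to its mass, it extends to arbitrary convex cells, which form a class of infinite VC dimension. There it gives the exact order of the loss in every dimension but three.

We also analyze the greedy histogram of [13]. Its authors expected it to be minimax-optimal up to logarithmic factors and left this open. We prove it without those factors.

## 2. Preliminaries and summary

Fix a dimension $d\ge1$ and a degree $r\ge0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $r$ and may change from line to line. We write $|A|$ for Lebesgue measure, or for cardinality if $A$ is finite.

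Let $X_1,\dots,X_n$ be independent with density $f$ and empirical measure $\mu_n$. Put $\mathrm{TV}(f,g)=\|f-g\|_1/2$. The minimax risk of a class $\mathcal F$ is
$$\mathcal R_n(\mathcal F)=\inf_{\tilde f_n}\sup_{f\in\mathcal F}\mathbf E\,\mathrm{TV}(\tilde f_n,f).$$

A *cell* is a nonempty bounded open convex set. A *packing* is a finite, possibly empty, family of disjoint cells. The histogram of a packing $\mathcal P$ and the ideal risk are
$$f_{n,\mathcal P}=\sum_{K\in\mathcal P}\frac{\mu_n(K)}{|K|}\mathbf 1_K,\qquad H_n(f)=\inf_{\mathcal P}\mathbf E\,\mathrm{TV}(f_{n,\mathcal P},f).$$
Allowing countably many cells would not change the infimum. Let $H_{n,m}(f)$ be the infimum over packings of polytopes with at most $m$ vertices each. The price of not knowing the ideal histogram is
$$\Lambda_n=\inf_{\tilde f_n}\sup_f\frac{\mathbf E\,\mathrm{TV}(\tilde f_n,f)}{H_n(f)+n^{-1/2}},$$
where $f$ ranges over all densities on $\mathbb R^d$. Some additive term is needed, since $H_n(f)=0$ when $f$ is uniform on a cell. For $s\ge1$, let
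$$\pi(s)=\begin{cases}1&\text{if }d\le2,\\ \log(es)&\text{if }d=3,\\ s^{(d-3)/(2d+2)}&\text{if }d\ge4.\end{cases}$$

**Theorem 2.1.** *There is a density estimate $\psi_n$ such that, for all $n$, $m$ and all densities $f$ on $\mathbb R^d$,*
$$\mathbf E\,\mathrm{TV}(\psi_n,f)\le C_m\bigl(H_{n,m}(f)+n^{-1/2}\bigr),\tag{1}$$
$$\mathbf E\,\mathrm{TV}(\psi_n,f)\le C\pi(n)\bigl(H_n(f)+n^{-1/2}\bigr),\tag{2}$$
*where $C_m$ also depends on $m$. If $d\ne3$, then $c\pi(n)\le\Lambda_n\le C\pi(n)$. If $d=3$, then $c\le\Lambda_n\le C\log(en)$.*

The upper bounds come from a single inequality. A *piecewise polynomial* is a function $h=\sum_{K\in\mathcal P}q_K\mathbf 1_K$, considered together with its packing $\mathcal P$, where each $q_K$ has degree at most $r$. It is *simplicial* if all its cells are simplices. Define
$$V_n(h)=\sum_{K\in\mathcal P}\Bigl(\frac1n\int_K|h|\Bigr)^{1/2},\qquad \rho_n(f)=\inf_{h\text{ simplicial}}\bigl\{\|f-h\|_1+V_n(h)\bigr\}.$$
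Since $V_n(h)\ge\sqrt{\|h\|_1/n}$ and $h=0$ is allowed, we have $1/(2\sqrt n)\le\rho_n(f)\le1$.

**Theorem 2.2.** *The same estimate satisfies $\mathbf E\,\mathrm{TV}(\psi_n,f)\le C\rho_n(f)$ for all $n$ and all densities $f$.*

Let $\mathcal D_k$ be the class of piecewise-polynomial densities with at most $k$ cells of arbitrary convex shape.

**Corollary 2.3.** *For $2\le k\le n$, the risk of $\psi_n$ on $\mathcal D_k$ is at most $C\sqrt{k/n}\,\pi(n/k)$. The minimax risk $\mathcal R_n(\mathcal D_k)$ has order $\sqrt{k/n}$ if $d\le2$, and order $(k/n)^{2/(d+1)}$ if $d\ge4$.*

Disjointness is essential. The next result shows that Theorem 2.2 has no analogue for overlapping pieces.

**Theorem 2.4.** *Let $\mathcal M_k$ be the class of mixtures of at most $k$ uniform densities on triangles in the plane. For all large $k$ and all $n\ge k\log k$,*
$$\mathcal R_n(\mathcal M_k)\ge c\sqrt{(k\log k)/n}.$$

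For the last result, let $k\ge2$ be a power of two, and let $\mathcal F_k$ be the class of non-increasing probability vectors on $\{1,\dots,k\}$. The greedy tree of [13] starts from this interval. A dyadic interval $u$ with halves $v,w$ is split exactly when their sample counts satisfy
$$|N_v-N_w|>\sqrt{N_v+N_w}.\tag{3}$$
Let $\hat f_n$ be the histogram on the leaves, with respect to counting measure.

**Theorem 2.5.** *There is a universal constant $C$ such that, for all $n$, $k$ and $f\in\mathcal F_k$,*
$$\mathbf E\,\mathrm{TV}(\hat f_n,f)\le C\Bigl(\min_{\mathcal P}\mathbf E\,\mathrm{TV}(f_{n,\mathcal P},f)+n^{-1/2}\Bigr),$$
*where $\mathcal P$ ranges over all partitions of $\{1,\dots,k\}$ into intervals. For $n$ larger than a universal constant, the worst-case risk of $\hat f_n$ on $\mathcal F_k$ is at most $C\mathcal R_n(\mathcal F_k)$.*

Besides textbook tools such as John's ellipsoid theorem, we use four published results.

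* **The VC inequality** [11]. If $\mathcal A$ is a countable class of VC dimension at most $V\ge1$, then $\mathbf E\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|\le C\sqrt{V/n}$ for every distribution $\mu$, with $C$ universal.
* **Reimer's inequality** [21]. In a finite product of finite probability spaces, say that events $E_1,\dots,E_m$ *occur disjointly* at an outcome if its values on $m$ disjoint sets of coordinates force $E_1,\dots,E_m$, respectively. This has probability at most $\prod_i\mathbf P(E_i)$. The general case follows from $m=2$ by induction.
* **The wet part bound** (Bárány and Larman [3]). If $K$ is a cell of volume one and $M_x=(K-x)\cap(x-K)$, then
$$\bigl|\{x\in K:|M_x|\le t\}\bigr|\le Ct^{2/(d+1)}\qquad(t>0).\tag{4}$$
* **Tomaszewski's inequality** (Keller and Klein [17]). A sum of $m$ independent uniform signs exceeds $\sqrt m$ in absolute value with probability at most $1/2$.

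We also record the standard lower bound on the risk of a fixed histogram. Write $\phi(p)=\min(p,\sqrt{p/n})$, $p_K=\int_Kf$ and $f_{\mathcal P}=\mathbf Ef_{n,\mathcal P}$.

**Lemma 2.6.** *In the continuous and the discrete setting,*
$$\|f-f_{\mathcal P}\|_1+\sum_{K\in\mathcal P}\phi(p_K)\le C\bigl(\mathbf E\,\mathrm{TV}(f_{n,\mathcal P},f)+n^{-1/2}\bigr).$$

*Proof.* By Jensen's inequality, $\|f-f_{\mathcal P}\|_1\le\mathbf E\|f_{n,\mathcal P}-f\|_1$. Hence $\sum_K\mathbf E|\mu_n(K)-p_K|\le2\mathbf E\|f_{n,\mathcal P}-f\|_1$. A centered binomial variable $Y$ with variance $\sigma^2$ has $\mathbf EY^4\le3\sigma^4+\sigma^2$, so $\mathbf E|Y|\ge\sigma^2/\sqrt{3\sigma^2+1}$ by Hölder's inequality. Thus $\mathbf E|\mu_n(K)-p_K|\ge c\phi(p_K)$ if $p_K\le1/2$. At most one cell has larger mass, and it contributes at most $n^{-1/2}$. ∎

## 3. Simplicial cells

We prove Theorem 2.2 in three steps. First, we show that disjoint cells of comparable volume can be described with a bounded number of bits for each cell that would fit in the available space. Second, we describe a general packing from its largest cells to its smallest, so that each cell need only be located in the space left by the larger ones. This bounds the discrepancy of all packings at once. Third, we apply the bound under the graph of the density.

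Put $D=d+1$. Let $\mathcal C$ be the class of cells in $\mathbb R^D$ that are polytopes with at most $2D$ vertices, and let $\mathcal C_v=\{B\in\mathcal C:v\le|B|<2v\}$.

### 3.1. Counting packings

**Lemma 3.1.** *There is a constant $\alpha\ge1$ with the following property. For $v>0$ and $0<\varepsilon\le1/2$, there is a countable family $\mathcal K(v,\varepsilon)$ of cells $K$, each with an associated cell $K^+\supset K$, such that $|K|<2v$, $|K^+\setminus K|\le\varepsilon v$, and:*

1. *Every $B\in\mathcal C_v$ satisfies $K\subset B\subset K^+$ for some $K\in\mathcal K(v,\varepsilon)$.*
2. *For every $K$ in the family and $0<\theta\le1$, at most $(\theta\varepsilon)^{-\alpha}$ members $K'$ satisfy $|K\cap K'|\ge\theta v$.*

*Proof.* Let $t=c\varepsilon$ and $\delta=c't^D$, with $c,c'$ small. Take a maximal subfamily of $\mathcal C_v$ whose pairwise symmetric differences have volume greater than $\delta v$. It is countable because $L_1$ is separable. For each member $P$, let $K$ and $K^+$ be its dilates by $1-t$ and $1+t$ about the center of its John ellipsoid. The volume bounds follow.

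Both assertions are affine invariant. When considering a given $P$, we may therefore assume that it lies between the centered balls of radii $1$ and $D$. Then $c\le v\le C$.

For the first assertion, choose $P$ with $|B\triangle P|\le\delta v$. If $x\in K\setminus B$, the ball of radius $t$ about $x$ lies in $P$, and half of it misses $B$. This contradicts the choice of $\delta$. So $K\subset B$, and $B$ contains the centered ball of radius $1/2$.

If $x\in B\setminus K^+$, then $B$ contains the ball of radius $t/6$ about $(1-t/3)x$. The gauge of $P$ is 1-Lipschitz, so on this ball it is at least $(1-t/3)(1+t)-t/6\ge1$. The ball misses $P$, which is again a contradiction.

For the second assertion, let $K,K'$ come from $P,P'$. The convex set $P\cap P'$ has volume at least $c\theta$ and bounded diameter, so it contains a ball of radius $c\theta$. Since $P'$ is convex and has bounded volume, it lies in the centered ball of radius $R=C\theta^{1-D}$. Round its vertices to a grid of mesh $c\delta R^{1-D}$. Two polytopes with the same rounded vertices have symmetric difference at most $\delta v$. So there are at most $(CR^D/\delta)^{2D^2}$ choices for $P'$. As $\varepsilon\le1/2$, this is at most $(\theta\varepsilon)^{-\alpha}$ for a suitable $\alpha$. ∎

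For each $B$, we fix one $K$ as in the first assertion and call it the *core* of $B$ in $\mathcal K(v,\varepsilon)$. For a measurable set $U$ of finite volume, let $\mathscr Q(U,v,\varepsilon)$ be the set of packings $\mathcal Q\subset\mathcal K(v,\varepsilon)$ whose members all satisfy $|K\cap U|\ge\varepsilon v$.

The next proof uses the maximum-degree method of Kleitman and Winston [18]. Its conclusion is in the spirit of the exponential bound on the number of crossing-free graphs [2].

**Proposition 3.2.** *There is a constant $b$ such that*
$$\sum_{\mathcal Q\in\mathscr Q(U,v,\varepsilon)}\varepsilon^{b|\mathcal Q|}\le\exp(\varepsilon|U|/v).$$

*Proof.* We may assume $v=1$ and $|U|>0$. Consider any $m\ge1$ members of $\mathcal K(1,\varepsilon)$ with $|K\cap U|\ge\varepsilon$. Let $\Delta$ be the largest number of them that one of them meets, itself included. The Cauchy–Schwarz inequality and Lemma 3.1 give
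$$\varepsilon^2m^2\le\Bigl(\int_U\sum_K\mathbf 1_K\Bigr)^2\le|U|\sum_{K,K'}|K\cap K'|\le|U|\,m\bigl(2(\theta\varepsilon)^{-\alpha}+\theta\Delta\bigr).$$
Take $\theta=\Delta^{-1/(\alpha+1)}$ and put $M=3\varepsilon^{-\alpha-2}|U|$. We obtain
$$\Delta\ge\Delta_m:=\max\{1,(m/M)^{1+1/\alpha}\}.$$

Let $z=\varepsilon^b$, and let $y_m\in(0,z]$ solve $y_m(1+y_m)^{\Delta_m-1}=z$. The sequence $y_m$ is non-increasing. We claim that the sum of $z^{|\mathcal Q|}$ over the packings drawn from any $m$ such cells is at most $\Pi_m=\prod_{i\le m}(1+y_i)$.

This is clear for $m=0$. Otherwise, separate the packings according to whether they contain a fixed cell attaining $\Delta$. By induction, the sum is at most
$$\Pi_{m-1}+z\Pi_{m-\Delta}\le\Pi_{m-1}\bigl(1+z(1+y_m)^{1-\Delta}\bigr)\le\Pi_m,$$
which proves the claim.

Since $1+y\ge2^y$ on $[0,1]$, we have $y_m2^{y_m\Delta_m}\le2z$. Using $2^x\ge cx^{2\alpha}$, we get $y_m^{2\alpha+1}\Delta_m^{2\alpha}\le Cz$. Therefore
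$$\sum_{m\ge1}y_m\le Cz^{1/(2\alpha+1)}\int_0^\infty\min\Bigl\{1,(x/M)^{-\frac{2\alpha+2}{2\alpha+1}}\Bigr\}dx\le Cz^{1/(2\alpha+1)}M.$$
For a large constant $b$, this is at most $\varepsilon|U|$. Finally, exhaust the countable family by finite ones. ∎

### 3.2. The discrepancy of a packing

Let $\Omega\subset\mathbb R^D$ be any measurable set of finite volume, and let $N$ be a Poisson process of unit intensity on $\Omega$. Fix a countable subclass of $\mathcal C$, from which all cells called $B$ in this subsection are drawn. Fix also a countable class $\mathcal E$ of measurable sets with finite VC dimension, and put
$$Z(B)=\sup_{E\in\mathcal E}\bigl|N(B\cap E)-|B\cap E\cap\Omega|\bigr|.$$
Constants may depend on the VC dimension of $\mathcal E$, but never on $\Omega$.

**Lemma 3.3.** *Let $v\ge1$ and $0<\varepsilon\le1/2$, and let $G\subset\Omega$ satisfy $0<|G|\le5\varepsilon v$. If $Y$ is the supremum of $Z(B)$ over the cells with $B\cap\Omega\subset G$, then*
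$$\mathbf P\{Y>x\sqrt v\}\le C\varepsilon^{x/2}\qquad(x\ge0).$$

*Proof.* Put $\lambda=|G|$, $M=N(G)$ and $s=\log(1/\varepsilon)/(2\sqrt v)$, so that $s^2\lambda\le\frac54\varepsilon\log^2(1/\varepsilon)$. It suffices to show $\mathbf Ee^{sY}\le C$.

If $s\ge1$, the bound $Y\le M+\lambda$ gives
$$\log\mathbf Ee^{sY}\le2\lambda e^s\le2s^2\lambda\varepsilon^{-1/2}\le C.$$

Suppose $s<1$. Given $M$, the points in $G$ are independent and uniform. Hence $Y\le|M-\lambda|+Y'$, where $Y'$ is $M$ times their largest empirical deviation over the sets $B\cap E$. These sets form a class of bounded VC dimension. The VC inequality and the bounded differences inequality give
$$\mathbf E[e^{sY'}\mid M]\le\exp\bigl(Cs\sqrt M+s^2M/8\bigr)\le Ce^{s^2M}.$$
It follows that $\mathbf Ee^{sY}\le Ce^{s^2\lambda}\,\mathbf Ee^{2s|M-\lambda|}\le Ce^{6s^2\lambda}\le C$. ∎

Choose $C_1$ so that the bound in Lemma 3.3 at $x=C_1t$ is at most $\varepsilon^{(b+3)t}$ for all $t\ge1$ and $\varepsilon\le1/2$. For measurable $U\subset\Omega$ and $v\ge1$, let
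$$W(U,v)=\sup_{\mathcal B}\sum_{B\in\mathcal B}\Bigl(\frac{Z(B)}{C_1\sqrt v}-1\Bigr),$$
where the supremum is over the packings $\mathcal B\subset\mathcal C_v$ with $B\cap\Omega\subset U$ for all $B\in\mathcal B$.

**Lemma 3.4.** $\mathbf Ee^{W(U,v)}\le e^{|U|/v}$.

*Proof.* Cells with $|B\cap U|=0$ have $Z(B)=0$ almost surely and can be ignored. Give every other eligible cell the label $\kappa=(\varepsilon,K)$, where $\varepsilon\in\{1/2,1/4,\dots\}$ is determined by
$$2\varepsilon v\le|B\cap U|<4\varepsilon v,$$
and $K$ is the core of $B$ in $\mathcal K(v,\varepsilon)$. Then $|K\cap U|\ge\varepsilon v$ and $|K^+\cap U|\le5\varepsilon v$. The cells of a packing have distinct labels, and the cores with a given $\varepsilon$ form a member of $\mathscr Q(U,v,\varepsilon)$.

Let $\mathcal L$ be the set of labels of some packing, and let $t=(t_\kappa)_{\kappa\in\mathcal L}$ be positive integers. Let $A(\mathcal L,t)$ be the event that there are disjoint cells $B_\kappa$ with these labels such that $Z(B_\kappa)>C_1t_\kappa\sqrt v$ for all $\kappa$. We claim that
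$$\mathbf P\{A(\mathcal L,t)\}\le\prod_{\kappa\in\mathcal L}\varepsilon_\kappa^{(b+3)t_\kappa}.\tag{5}$$

For one label, this is Lemma 3.3 with $G=K^+\cap U$. In general, first allow only finitely many sets $B$ and $E$. They divide $\Omega$ into finitely many atoms with independent counts. Truncating the counts at an integer larger than $|\Omega|+C_1\sqrt v\max_\kappa t_\kappa$ changes none of the events. The atoms inside $B_\kappa$ force the event for the label $\kappa$, so these events occur disjointly. Reimer's inequality gives (5), and an increasing limit removes the restriction to finitely many sets.

Given a packing, discard its cells with $Z(B)\le C_1\sqrt v$, and give each remaining cell the integer $\lceil Z(B)/(C_1\sqrt v)\rceil-1$. This shows that
$$e^{W(U,v)}\le\sum_{\mathcal L,t}e^{\sum_\kappa t_\kappa}\mathbf 1_{A(\mathcal L,t)}.$$
Now $\sum_{t\ge1}e^t\varepsilon^{(b+3)t}\le\varepsilon^b$. By (5) and Proposition 3.2,
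$$\mathbf Ee^{W(U,v)}\le\sum_{\mathcal L}\prod_{\kappa\in\mathcal L}\varepsilon_\kappa^b\le\prod_{l\ge1}\exp(2^{-l}|U|/v)=e^{|U|/v}.\qquad∎$$

Using Lemma 3.4 with $U=\Omega$ at every scale would charge for enough small cells to fill all of $\Omega$. The next result avoids this. Fix $\gamma\in(0,1]$. Call $B$ *full* if $|B\cap\Omega|\ge\gamma|B|$, and let $\operatorname{gap}(\mathcal B)$ be the volume of the part of $\Omega$ not covered by the full cells of $\mathcal B$.

**Proposition 3.5.** *Let $0\le j_0\le J$ be integers. There is a random variable $\xi\ge0$ with $\mathbf E\xi\le C2^{J/2}$ such that, simultaneously for all packings $\mathcal B$ with volumes in $[2^{j_0},2^{J+1})$,*
$$\sum_{B\in\mathcal B}Z(B)\le C\sum_{B\in\mathcal B}\sqrt{|B|}+C2^{-j_0/2}\operatorname{gap}(\mathcal B)+\xi.$$
*Here $C$ may depend on $\gamma$, but not on $j_0$ or $J$.*

*Proof.* Put $\varepsilon_{il}=\gamma2^{l-i}$ for $l<i$. For $j_0\le j\le J$, a *$j$-record* is an array $\tau=(\mathcal Q_{il})_{j\le l<i\le J}$ of packings such that
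$$\mathcal Q_{il}\in\mathscr Q(U_i,2^i,\varepsilon_{il}),\qquad\text{where}\quad U_i=\Omega\setminus\bigcup_{i'>i}\ \bigcup_{K\in\mathcal Q_{i'i}}K\quad(j\le i\le J).$$
There are countably many records. Define the length of $\tau$ by
$$L(\tau)=\sum_{j\le l<i\le J}\Bigl(b|\mathcal Q_{il}|\log(1/\varepsilon_{il})+\varepsilon_{il}2^{-i}|U_i|\Bigr).$$

The set $U_i$ depends only on the rows with index greater than $i$. We can therefore sum over row $j+1$, then row $j+2$, and so on, applying Proposition 3.2 to each entry. This gives the Kraft inequality $\sum_\tau e^{-L(\tau)}\le1$. By Lemma 3.4, the variable
$$\xi_j=\sum_\tau\exp\bigl(W(U_j,2^j)-2^{-j}|U_j|-L(\tau)\bigr)$$
has expectation at most one. Since $x\le e^x$, every $j$-record satisfies
$$W(U_j,2^j)\le2^{-j}|U_j|+L(\tau)+\xi_j.\tag{6}$$

Now take a packing $\mathcal B$. Say that $B$ has scale $i$ if $B\in\mathcal C_{2^i}$, and let $k_i$ count the cells of scale $i$. Let $\mathcal Q_{il}$ consist of the cores in $\mathcal K(2^i,\varepsilon_{il})$ of the full cells of scale $i$.

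A cell $B$ of scale $i$ misses all larger cells, so $B\cap\Omega\subset U_i$. If it is full, its core $K\in\mathcal Q_{il}$ satisfies
$$|K\cap U_i|\ge(\gamma-\varepsilon_{il})2^i\ge\varepsilon_{il}2^i.$$
For each $j$, we have thus defined a $j$-record, and its length is at most
$$C\sum_{i>j}\bigl((i-j)^2k_i+2^{-i}|U_i|\bigr).$$

The cells of scale $j$ contribute at most $C_12^{j/2}(k_j+W(U_j,2^j))$ to $\sum_BZ(B)$. Apply (6), sum over $j$, and use $\sum_{j<i}2^{j/2}(i-j)^2\le C2^{i/2}$. With $\xi=C_1\sum_j2^{j/2}\xi_j$, we obtain
$$\sum_BZ(B)\le C\sum_i2^{i/2}k_i+C\sum_i2^{-i/2}|U_i|+\xi.$$

A full cell of scale $l>i$ meets $U_i$ in volume at most $\varepsilon_{li}2^l\le2^i$. Hence
$$|U_i|\le\operatorname{gap}(\mathcal B)+\sum_{l\le i}2^{l+1}k_l+2^i\sum_{l>i}k_l.$$
Summing geometric series gives
$$\sum_{i\ge j_0}2^{-i/2}|U_i|\le C2^{-j_0/2}\operatorname{gap}(\mathcal B)+C\sum_l2^{l/2}k_l.\qquad∎$$

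### 3.3. The estimate

By John's theorem and the equivalence of norms on polynomials, we can fix $\gamma\in(0,1/2]$ so that
$$\int_K|q|\ge2\gamma|K|\sup_K|q|\tag{7}$$
for every cell $K\subset\mathbb R^d$ and every polynomial $q$ of degree at most $r$.

Put $\nu=n/2$, and suppose for now that we observe $X_1,\dots,X_M$, where $M$ is an independent Poisson variable of mean $\nu$. The constants $j_0$ and $C_2$ will be fixed below. Let $\mathcal H$ be the countable set of simplicial piecewise polynomials $h$ with rational vertices and coefficients such that $\|h\|_1\le3$ and $\nu\int_S|h|\ge2^{j_0}$ for every cell $S$. It includes the zero function.

Define
$$T(g,h)=\frac1\nu\sum_{i\le M}\operatorname{sign}(h-g)(X_i)-\frac12\int\operatorname{sign}(h-g)\,(g+h),$$
$$\Gamma(g)=C_2V_n(g)+\sup_{h\in\mathcal H}\{T(g,h)-C_2V_n(h)\}.$$
Note that $T(g,h)=-T(h,g)$. Let $\hat h$ be the first member of $\mathcal H$ with $\Gamma(\hat h)\le\inf_{\mathcal H}\Gamma+1/n$. This is a penalized selection by Scheffé tests, following Devroye and Lugosi [11] and Baraud [4].

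**Proposition 3.6.** *The constants $j_0$ and $C_2$ can be chosen so that, for every density $f$ and every fixed $g\in\mathcal H$, there is a random variable $\zeta\ge0$ with $\mathbf E\zeta\le C(\|f-g\|_1+n^{-1/2})$ and*
$$T(g,h)\le-\tfrac14\|h-g\|_1+C_2V_n(h)+\zeta\qquad\text{for all }h\in\mathcal H.$$

*Proof.* Let $f_0=\min(f,g_+)$. Both $\|f_0-f\|_1$ and $\|f_0-g\|_1$ are at most $\|f-g\|_1$. For the analysis, give each $X_i$ a height chosen uniformly from $(0,\nu f(X_i))$. This produces a Poisson process of unit intensity under the graph of $\nu f$. Let $N$ be its restriction to
$$\Omega=\{(x,y):0<y<\nu f_0(x)\}.$$
The number $M'$ of other points has mean at most $\nu\|f-g\|_1$.

For $h=\sum_Sq_S\mathbf 1_S\in\mathcal H$, put $a_S=\sup_S|q_S|$ and $B_S=S\times(0,\nu a_S)$. These prisms form a packing $\mathcal B$, drawn from a fixed countable subclass of $\mathcal C$. By (7),
$$2^{j_0}\le|B_S|\le\frac{\nu}{2\gamma}\int_S|h|\le\frac{3\nu}{2\gamma}.\tag{8}$$

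Let $\mathcal E$ consist of the sets $\{(x,y):q(x)>g(x)\}$ and $\{(x,y):q(x)\ge g(x)\}$, for rational polynomials $q$ of degree at most $r$. The functions $q-g$ lie in a vector space of bounded dimension. So the VC dimension of $\mathcal E$ is bounded in terms of $d$ and $r$ alone, whatever $g$ is.

Write $\sigma=\operatorname{sign}(h-g)=-1+\mathbf 1\{h>g\}+\mathbf 1\{h\ge g\}$. If $(x,y)\in\Omega$ and $h(x)\ge g(x)$, then $0<y<\nu g(x)\le\nu h(x)$, so $(x,y)$ lies in one of the prisms. Consequently,
$$\sum_{i\le M}\sigma(X_i)-\nu\int\sigma g\le M'+\nu\|f-g\|_1+\bigl|N(\Omega)-|\Omega|\bigr|+2\sum_SZ(B_S).\tag{9}$$

We next bound the gap. The part of $\Omega$ outside all the prisms has volume at most $\nu\|f_0-h\|_1$. On $S$, we have $\min(f_0,a_S)\ge|h|-|f_0-h|$. If $B_S$ is not full, then (7) gives
$$\gamma|B_S|>|B_S\cap\Omega|\ge2\gamma|B_S|-\nu\int_S|f_0-h|,$$
and so $|B_S\cap\Omega|\le\nu\int_S|f_0-h|$. Therefore
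$$\operatorname{gap}(\mathcal B)\le2\nu\|f_0-h\|_1\le2\nu\bigl(\|h-g\|_1+\|f-g\|_1\bigr).$$

Apply Proposition 3.5 with $J=\lfloor\log_2(3\nu/(2\gamma))\rfloor$. If $J<j_0$, there are no prisms and we take $\xi=0$. By (8), $\sum_S\sqrt{|B_S|}\le C\nu V_n(h)$. For large enough constants $j_0$ and $C_2$, (9) becomes
$$\frac1\nu\sum_{i\le M}\sigma(X_i)-\int\sigma g\le\tfrac14\|h-g\|_1+C_2V_n(h)+\zeta,$$
where
$$\zeta=2\|f-g\|_1+\frac{M'+\bigl|N(\Omega)-|\Omega|\bigr|+2\xi}{\nu}.$$
The left side equals $T(g,h)+\frac12\|h-g\|_1$, and $\zeta$ has the required expectation. ∎

*Proof of Theorem 2.2.* Choose a simplicial $h$ with $\|f-h\|_1+V_n(h)<2\rho_n(f)$. After shrinking its simplices slightly and perturbing, we may assume that its vertices and coefficients are rational. Also $\|h\|_1\le3$. Delete the pieces of mass $p<2^{j_0}/\nu$, each of which satisfies $p\le C\sqrt{p/n}$. The result is a function $g\in\mathcal H$ with
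$$\|f-g\|_1+V_n(g)\le C\rho_n(f).$$

Proposition 3.6 gives $\Gamma(g)\le C_2V_n(g)+\zeta$. It also gives
$$\Gamma(\hat h)\ge C_2V_n(\hat h)-T(g,\hat h)-C_2V_n(g)\ge\tfrac14\|\hat h-g\|_1-C_2V_n(g)-\zeta.$$
Thus $\|\hat h-g\|_1\le8C_2V_n(g)+8\zeta+4/n$, and $\mathbf E\|\hat h-f\|_1\le C\rho_n(f)$.

Normalize $\hat h_+$ to have integral one, using a fixed density if $\hat h_+=0$. This at most doubles the error. With only $n$ observations, generate $M$, use the first $M$ observations if $M\le n$, and return a fixed density otherwise. The latter event has probability at most $2/n$. Averaging over $M$ gives a nonrandomized estimate $\psi_n$ and does not increase the risk. ∎

## 4. Convex cells

This section proves the upper bounds in Theorem 2.1 and Corollary 2.3. The lower bounds are in Appendix A.1. We cut each convex cell into simplices that shrink towards its boundary, using the standard covering by Macbeath regions [3, 16].

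**Lemma 4.1.** *For every cell $K\subset\mathbb R^d$ and $s\ge1$, there is a packing of simplices $S\subset K$ that leaves uncovered a volume at most $Cs^{-2/(d+1)}|K|$ and satisfies*
$$\sum_S\sqrt{|S|}\le C\pi(s)\sqrt{|K|}.$$

*Proof.* Assume $|K|=1$, and let $M_x$ be as in (4). If $y-x\in tM_x$ with $0<t<1$, then
$$(1-t)M_x\subset M_y\subset(1+t)M_x.\tag{10}$$
The first inclusion follows from the convexity and symmetry of $M_x$. For the second, if $z\in M_y$, then $x\pm z/(1+t)$ is a convex combination of the points $y\pm z$ and $x-(y-x)/t$ of $K$.

Put $\lambda=1/(6d)$, and choose a maximal family of disjoint sets $x_i+\lambda M_{x_i}$. By (10) and maximality, the sets $x_i+3\lambda M_{x_i}$ cover $K$. John's theorem provides parallelepipeds with
$$x_i+3\lambda M_{x_i}\subset Q_i\subset x_i+\tfrac12M_{x_i}.$$
If $Q_i$ meets $Q_j$, then $\frac13M_{x_i}\subset M_{x_j}\subset3M_{x_i}$ by (10), and $x_j+\lambda M_{x_j}\subset x_i+3M_{x_i}$. Comparing volumes shows that each $Q_i$ meets at most $C$ others. Also, $|M_x|$ is within a factor $2^d$ of $|M_{x_i}|$ for $x\in Q_i$.

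Keep the finitely many $Q_i$ with $|M_{x_i}|\ge1/s$. By (4), they cover all but a volume $Cs^{-2/(d+1)}$ of $K$. Order them, and remove from each the earlier ones. Up to a null set, each remainder is a union of at most $C$ disjoint simplices.

By disjointness and (4), at most $C2^{l-2l/(d+1)}$ indices satisfy $2^{-l-1}<|M_{x_i}|\le2^{-l}$. Hence
$$\sum_S\sqrt{|S|}\le C\sum_{0\le l\le\log_2s}2^{l(1/2-2/(d+1))}\le C\pi(s).\qquad∎$$

Define $\omega(s)=s$ for $s\le1$, and $\omega(s)=\sqrt s\,\pi(s)$ for $s\ge1$.

**Proposition 4.2.** *If $h$ is a piecewise polynomial on any packing $\mathcal P$, then*
$$\rho_n(f)\le\|f-h\|_1+\frac Cn\sum_{K\in\mathcal P}\omega\Bigl(n\int_K|h|\Bigr).$$

*Proof.* Consider a cell $K$, and put $p=\int_K|h|$ and $s=np$. If $s<1$, delete the cell, at a cost of $p$. Otherwise, restrict $h$ to the simplices of Lemma 4.1. By (7), $|h|\le Cp/|K|$ on $K$. The added approximation error is therefore at most $Cps^{-2/(d+1)}$, and the simplices contribute at most $C\pi(s)\sqrt{p/n}$ to $V_n$. Both are at most $C\omega(s)/n$. ∎

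*Proof of the upper bounds in Theorem 2.1.* For (2), apply Proposition 4.2 to $h=f_{\mathcal P}$ and note that $\omega(np)/n\le\pi(n)\phi(p)$ for $p\le1$. Then use Theorem 2.2 and Lemma 2.6.

For (1), delete the cells of mass less than $1/n$, and triangulate each remaining polytope with at most $\binom m{d+1}$ simplices. The Cauchy–Schwarz inequality gives
$$\rho_n(f)\le\|f-f_{\mathcal P}\|_1+\binom m{d+1}^{1/2}\sum_K\phi(p_K),$$
and we conclude in the same way. ∎

*Proof of the upper bound in Corollary 2.3.* The function $\omega$ is increasing, and $\omega(t)/t\le2\omega(s)/s$ whenever $t\ge s>0$. So $\omega(np)\le\omega(n/k)(1+2kp)$. Proposition 4.2 with $h=f$ gives $\rho_n(f)\le C(k/n)\,\omega(n/k)$, as required. ∎

**Remark 4.3.** Inequality (1) also holds for probability vectors on $\mathbb Z^d$ and histograms on axis-parallel boxes. Add independent uniform vectors in $[0,1)^d$ to the observations, compute $\psi_n$, and integrate it over the unit cubes.

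## 5. The greedy tree

We now prove Theorem 2.5. The threshold in (3) is only one standard deviation, so needless splits are common. They are harmless because, where $f$ is flat, a split has probability at most $1/2$ and multiplies the stochastic error by only $\sqrt2$.

Fix $f\in\mathcal F_k$, and identify nodes with dyadic intervals. For a node $u$ with left half $v$ and right half $w$, put
$$f_u=\sum_{x\in u}f(x),\qquad b_u=f_v-f_w,\qquad\delta_u=b_u/f_u,\qquad q_u=f_w/f_u.$$
We use the convention $0/0=0$. For singletons, we set $b_u=0$ and omit terms involving children.

If $t$ lies between the two middle values of $f$ on $u$, then $\sum_{x\in u}|f(x)-t|=b_u$. Consequently,
$$\sum_{x\in u}\bigl|f(x)-f_u/|u|\bigr|\le2b_u.\tag{11}$$
A bound of this kind is also the basis of the analysis in [13]. Write $\widehat T$ for the greedy tree. Given $u\in\widehat T$ and $N_u=m$, the count $N_w$ is binomial with parameters $m$ and $q_u$.

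**Proposition 5.1.** *For every fixed partition $L$ of $\{1,\dots,k\}$ into dyadic intervals,*
$$\mathbf E\|\hat f_n-f\|_1\le C\sum_{z\in L}\bigl(\phi(f_z)+|z|\operatorname{osc}_zf\bigr),$$
*where $\operatorname{osc}_zf=\max_zf-\min_zf$.*

*Proof.* Let $T$ be the tree with leaves $L$. To any tree, associate the function equal to $(N_u/f_u)f$ on each leaf $u$. For $T\cap\widehat T$, this function is within $\sum_{z\in L}|N_z-nf_z|$ of $nf$ in $L_1$. Splitting a leaf $u$ changes it by $2|N_w-q_uN_u|$. By (11), flattening it on a leaf changes it by at most $2N_u\delta_u$. Hence
$$n\|\hat f_n-f\|_1\le\sum_{z\in L}|N_z-nf_z|+2A+2\sum_{z\in L}B_z,\tag{12}$$
where $A$ is the sum of $N_u\delta_u$ over the leaves of $\widehat T$ that are internal in $T$, and
$$B_z=\sum_{u\in\widehat T,\ u\subseteq z}\bigl(|N_w-q_uN_u|+N_u\delta_u\bigr).$$
We have $\mathbf E|N_z-nf_z|\le2n\phi(f_z)$ and $\mathbf E\sqrt{N_z}\le n\phi(f_z)$.

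*Stopping too early.* The leaves with $N_u\le1$ contribute at most $\sum_{z\in L}\sqrt{N_z}$ to $A$. For an internal node $u$ of $T$, condition on $N_u=m\ge2$. Let $G$ be the event that (3) fails, and write $q=q_u$ and $R_u=\sqrt{\min(N_v,N_w)}$.

On $G$, we have $\min(N_v,N_w)\ge m/4$. Always, $R_u\ge N_vN_w/m^{3/2}$. Thus, conditionally,
$$\sqrt m\,\mathbf P(G)\le2\mathbf ER_u,\qquad\sqrt m\,q(1-q)\le2\mathbf ER_u.$$
The difference $N_v-N_w$ has mean $m\delta_u$ and variance $4mq(1-q)$. By the Cauchy–Schwarz inequality,
$$m\delta_u\mathbf P(G)\le\sqrt m\,\mathbf P(G)+\sqrt{4mq(1-q)\mathbf P(G)}\le6\mathbf ER_u.$$
Finally, $R_u\le2(\sqrt{N_v}+\sqrt{N_w}-\sqrt{N_u})$, and the right side telescopes over $T$. Therefore
$$\mathbf EA\le13\sum_{z\in L}\mathbf E\sqrt{N_z}.$$

*Stopping too late.* For $z\in L$, put
$$S_z=\mathbf E\sum_{u\in\widehat T,\ u\subseteq z}\sqrt{N_u},\qquad\beta_z=\sum_{u\subseteq z}b_u.$$
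Then $\mathbf EB_z\le S_z/2+n\beta_z$. Since $b_u\le\frac12|u|\operatorname{osc}_uf$, summing level by level gives $\beta_z\le|z|\operatorname{osc}_zf$.

Given $N_u=m$, Pinsker's inequality shows that the law of $N_w$ is within $\delta_u\sqrt{m/2}$ of the symmetric binomial law in total variation. By Tomaszewski's inequality, a node $u\in\widehat T$ is then split with probability at most $1/2+\delta_u\sqrt{m/2}$. As $\sqrt{N_v}+\sqrt{N_w}\le\sqrt{2m}$, the expected contribution of its children is at most $\sqrt{m/2}+m\delta_u$. So
$$S_z\le\mathbf E\sqrt{N_z}+S_z/\sqrt2+n\beta_z.$$
It follows that $\mathbf EB_z\le Cn(\phi(f_z)+\beta_z)$. Insert these bounds in (12). ∎

*Proof of Theorem 2.5.* Let $\mathcal P$ be a partition into intervals. For $I\in\mathcal P$, let $p_I$ be its mass, and put $t=p_I/|I|$ and $e_I=\sum_{x\in I}|f(x)-t|$.

Call a dyadic interval $z\subseteq I$ *interior* if it is a singleton, or if $I$ contains at least $|z|$ further points on each side of it. The maximal interior intervals partition $I$. Each has fewer than $3|z|$ points of $I$ on one of its sides, so there are at most six of each length. All sums over $z$ below run over these intervals.

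The function $\phi$ is 1-Lipschitz, and $\phi(t|z|)\le\sqrt{|z|/|I|}\,\phi(p_I)$. Therefore
$$\sum_z\phi(f_z)\le e_I+C\phi(p_I).$$

If $|z|>1$, let $z'$ and $z''$ be the two adjacent intervals of length $|z|/2$. By monotonicity,
$$|z|\operatorname{osc}_zf\le2\sum_{x\in z'\cup z''}|f(x)-t|.$$
The distance from such an $x$ to $\mathbb Z\setminus I$ lies between $|z|/2$ and $5|z|$. Each $x$ is thus used a bounded number of times, and $\sum_z|z|\operatorname{osc}_zf\le Ce_I$. Proposition 5.1 now gives
$$\mathbf E\|\hat f_n-f\|_1\le C\Bigl(\|f-f_{\mathcal P}\|_1+\sum_{I\in\mathcal P}\phi(p_I)\Bigr).\tag{13}$$
The first assertion follows from Lemma 2.6.

For the second, put $\ell=\log_2(k/n^{1/3})$. Devroye and Reddad [13] show that, for large $n$, the risk $\mathcal R_n(\mathcal F_k)$ has order $\sqrt{k/n}$ if $\ell<1$, order $(\ell/n)^{1/3}$ if $1\le\ell<n$, and order one otherwise. In the first case, use singletons in (13). The last case is trivial.

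In the middle case, put $\varepsilon=(\ell/n)^{1/3}$ and use a geometric partition as in Birgé [8]: the interval starting at $a$ has length $\lceil\varepsilon a\rceil$, truncated at $k$. With $f(k+1)=0$,
$$\|f-f_{\mathcal P}\|_1\le2\varepsilon\sum_xx\bigl(f(x)-f(x+1)\bigr)=2\varepsilon.$$
There are at most $C\varepsilon^{-1}\log(2+\varepsilon k)\le C\ell/\varepsilon$ intervals. Hence $\sum_I\phi(p_I)\le C\sqrt{\ell/(\varepsilon n)}=C\varepsilon$. ∎

## 6. Discussion

We have not determined the order of $\Lambda_n$ in dimension three. There, each dyadic scale in Lemma 4.1 can contribute equally, which produces the factor $\log n$. We do not know whether a packing of convex cells can make all these scales hard to estimate at once.

The estimate $\psi_n$ involves a search over packings, and we make no claim about its running time. By contrast, the greedy tree only needs sample counts of intervals, but its analysis uses monotonicity. It remains open whether Theorem 2.2 can be attained in polynomial time in every fixed dimension. We have also not studied the piecewise-linear greedy tree suggested by the convex case of [13].

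## Appendix A. Lower bounds

### A.1. Proof of the lower bounds in Theorem 2.1 and Corollary 2.3

Densities that are constant on $k\ge2$ fixed disjoint cubes, and zero elsewhere, form a multinomial model. Its minimax risk is well known to be at least $c\min(1,\sqrt{k/n})$. For $k=2$, these densities have $H_n(f)\le n^{-1/2}$, so $\Lambda_n\ge c$. This settles the lower bounds for $d\le3$.

For $d\ge4$, we use the cap construction familiar from convex support estimation [9]. Let $1\le k\le n$, and take $k$ disjoint balls of volume $1/k$. In each, choose $m$ disjoint caps of volume $1/(4n)$, where
$$c(n/k)^{(d-1)/(d+1)}\le m\le n/k.$$
This is possible because such a cap has angular radius of order $(k/n)^{1/(d+1)}$.

For $\theta\in\{0,1\}^{km}$, remove the caps selected by $\theta$, and let $f_\theta\in\mathcal D_k$ be uniform on the rest. Its support has volume between $3/4$ and $1$. Thus $\|f_\theta-f_{\theta'}\|_1$ is at least the Hamming distance between $\theta$ and $\theta'$ divided by $4n$. If they differ in one coordinate, the laws of the samples are within $1/3$ in total variation. Assouad's lemma [11] gives a minimax risk of at least
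$$c\,km/n\ge c(k/n)^{2/(d+1)}.$$
For $k=1$, we have $H_n(f_\theta)=0$, so $\Lambda_n\ge cn^{1/2-2/(d+1)}=c\pi(n)$. ∎

### A.2. Proof of Theorem 2.4

Let $m=\lfloor k/2\rfloor-1$, $w=1/(6m)$ and $Q=(1,2)\times(0,4)$. For $1\le i\le m$ and $a\in[0,1]$, let
$$P_{i,a}=\{(x,y):1<x<2,\ 0<y-ax-i/m<w\},\qquad P'_{i,a}=P_{i,a}-(0,w).$$
Choose $a_1,\dots,a_m$ independently and uniformly. Put $F=\sum_i\mathbf 1_{P_{i,a_i}}$, and define $F'$ in the same way from the sets $P'_{i,a_i}$. For $0<\varepsilon<1$, the random density
$$f=(1-\varepsilon)\mathbf 1_Q/4+6\varepsilon F$$
belongs to $\mathcal M_k$.

A given point can lie in $P_{i,a_i}$ for at most $3m$ values of $i$, each with probability at most $w$. Thus $\mathbf EF\le1/2$ and $\mathbf EF^2\le1$ pointwise, and likewise for $F'$. Bounding divergences from the uniform density on $Q$ by $\chi^2$, we see that the mutual information $I$ between the slopes and the sample is at most $Cn\varepsilon^2$.

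Given an estimate $\tilde f_n$, let $G$ be the function $(\tilde f_n-(1-\varepsilon)/4)/(6\varepsilon)$ on $Q$, truncated to $[0,1]$. With $F_1=\min(F,1)$, we have $\|G-F_1\|_2^2\le\|\tilde f_n-f\|_1/(6\varepsilon)$. Put
$$\chi_{i,a}=(\mathbf 1_{P_{i,a}}-\mathbf 1_{P'_{i,a}})/w,\qquad Y=\sum_i\langle G,\chi_{i,a_i}\rangle.$$
By independence of the slopes, $\mathbf E\langle F_1,\chi_{i,a_i}\rangle\ge1/2$. Also $\sum_i\chi_{i,a_i}=6m(F-F')$. If the risk of $\tilde f_n$ on $\mathcal M_k$ is at most $c_0\varepsilon$, for a small universal $c_0$, the Cauchy–Schwarz inequality gives
$$\mathbf EY\ge m/4.\tag{14}$$

We now show that a function chosen independently of the slopes is very unlikely to correlate this well. For $a\ne a'$, extend the double strips supporting $\chi_{i,a}$ and $\chi_{i',a'}$ to the whole plane. They cross in a parallelogram, on which the product of the extended functions integrates to zero. So $\langle\chi_{i,a},\chi_{i',a'}\rangle=0$ unless this parallelogram meets the line $x=1$ or the line $x=2$. Given $i,a,a'$, that happens for at most two values of $i'$. In every case,
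$$|\langle\chi_{i,a},\chi_{i',a'}\rangle|\le\min\{2/w,\ 4/|a-a'|\}.$$
Schur's test bounds the norm of this Gram kernel on $\{1,\dots,m\}\times[0,1]$ by $C\log m$. Hence, for every measurable $G:Q\to[0,1]$,
$$\sum_i\int_0^1\langle G,\chi_{i,a}\rangle^2\,da\le C\log m.$$

Let $\mathbf E'$ denote expectation when the slopes are replaced by an independent copy, and put $t=\frac14\log m$. Since $|\langle G,\chi_{i,a}\rangle|\le1$ and $e^{ty}\le1+e^t|y|$ for $|y|\le1$,
$$\log\mathbf E'e^{tY}\le Ce^t\sqrt{m\log m}=o(m).$$
The entropy inequality $t\,\mathbf EY\le I+\log\mathbf E'e^{tY}$ and (14) yield
$$\tfrac1{16}m\log m\le Cn\varepsilon^2+o(m).$$
For large $m$, this fails when $\varepsilon$ is a small enough constant times $\sqrt{(m\log m)/n}$. For that $\varepsilon$, every estimate has risk greater than $c_0\varepsilon$. ∎
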